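# Tilted FADE: Replacing Strong Convexity by Random Linear Tilts in the Joint Robustness Guarantee of Adversarial Decoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial decoupled learning attacks and trains one module of a network at a time. The joint robustness theorem of FADE justifies this scheme when every auxiliary loss is strongly convex. It excludes linear cross-entropy heads, and the attack radius it requires does not vanish even for a perfectly stable module. We remove both defects by adding a mean-zero random linear function of the features, which we call a *tilt*, to each local loss.

We prove a condition for joint robustness that is sufficient for every continuous auxiliary loss and, in the worst case over modules, necessary for every convex one. It contains the theorem of FADE as the case of zero tilt. For Lipschitz auxiliary losses and a large enough tilt, the required radius is at most $5\sqrt D$ times the true displacement of the $D$-dimensional features. Among random local losses chosen without access to the clean feature, we determine the best possible factor exactly, in every norm, and linear tilts attain it. For homogeneous networks, under bounded gradient moments and near-optimal local attacks, we also bound the gap between joint and last-module adversarial error along federated training. All results are theoretical.

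## 1 Introduction

Federated Learning (FL) trains a shared model on data that remain with the clients [4]. Such a model can be fooled by small input perturbations, and the standard defense is Adversarial Training (AT) [5, 6]. Many clients lack the memory to run AT on a whole network.

FADE, by Tang et al. [1], addresses this with Decoupled Greedy Learning [3]. The network is cut into modules, and each module is attacked at its own input and trained on an auxiliary loss. Theorem 1 of [1] shows that local robustness of the modules implies robustness of the whole model. It requires the auxiliary loss of module $m$ to be $\mu_m$-strongly convex, and the next module to withstand the radius

$$\epsilon_m\ \ge\ \frac{g_m}{\mu_m}+\sqrt{\frac{2c_m}{\mu_m}+\frac{g_m^2}{\mu_m^2}}.\tag{1}$$

Here $g_m$ is the gradient norm of the auxiliary loss at the clean feature, and $c_m$ bounds the loss increase under the local attack.

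This guarantee has two weaknesses. First, a linear layer with cross-entropy loss is not strongly convex, because it is Lipschitz. The follow-up work FedProphet [2] notes that such a head cannot detect displacements in its null space, and adds a quadratic feature penalty to recover Eq. 1. Second, Eq. 1 never falls below $2g_m/\mu_m$, even if the attack cannot move the feature at all. The quadratic penalty leaves this floor in place.

We show that randomizing the auxiliary loss removes both weaknesses, as summarized in Table 1.

**Table 1:** Joint robustness guarantees derived from a local adversarial loss.

| Result | Auxiliary loss | Added term | Radius as $c_m\to0$ |
|---|---|---|---|
| FADE [1, Theorem 1] | strongly convex | none | $2g_m/\mu_m$ |
| FedProphet [2, Lemma 1] | convex | quadratic penalty | $2g_m/\mu_m$ |
| Theorems 1 and 2(a) | convex, or Lipschitz with a large tilt | mean-zero linear tilt | $O(c_m)$ |

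Our contributions are as follows.

1. We give a joint robustness condition for tilted losses that needs no convexity, is exact for convex auxiliary losses, and implies Theorem 1 of [1] (Theorems 1 and 2).
2. We prove that linear tilts are optimal among all continuous random losses chosen without access to the clean feature (Theorem 3).
3. For homogeneous networks with bounded gradient moments and near-optimal attacks, we bound the gap between joint and last-module adversarial error along training, without assuming local robustness (Theorem 4).
4. We exhibit data on which Eq. 1 certifies barely more than chance accuracy whenever the first module has few affine pieces. On the same data, our guarantee certifies every sample at every feasible radius (Theorem 5).

## 2 Preliminary

**Federated Decoupled Learning.** Client $k$ has a dataset $\mathbb D_k$ and a weight $p_k$, with $\sum_kp_k=1$. Labels take $K\ge2$ values. The modules compute $z_0=x$ and $z_m=f_m(z_{m-1})\in\mathbb R^{D_m}$ for $m\le M$. Module $m$ has an auxiliary loss $\tilde l_m$ and a local loss $l_m(v,y)=\tilde l_m(f_m(v),y)$. The local loss of the last module is the joint loss. All modules and losses are continuous, and $\|\cdot\|$ is the Euclidean norm.

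**Adversarial Training.** Module $m$ is attacked with perturbations $\|\delta\|\le\epsilon_{m-1}$. For a fixed sample $(x,y)$, write

$$r_m(\delta)=f_m(z_{m-1}+\delta)-z_m,\qquad \omega_m=\max_{\|\delta\|\le\epsilon_{m-1}}\|r_m(\delta)\|,$$

$$\Delta_m(r)=\tilde l_m(z_m+r,y)-\tilde l_m(z_m,y).$$

We call $\omega_m$ the *displacement*, and we call the radius $\epsilon_m$ *valid* if $\epsilon_m\ge\omega_m$. If $\epsilon_1,\dots,\epsilon_{M-1}$ are valid, induction shows that every input attack reaches the last module as a perturbation of norm at most $\epsilon_{M-1}$. Local robustness of the last module then gives joint robustness [2, Proposition 1].

The task is therefore to control $\omega_m$ through a local training loss. One could penalize $\omega_m$ directly, but [2] rejects this on memory grounds, since it requires differentiating through both the clean and the perturbed input.

## 3 Tilted Adversarial Decoupled Learning

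Section 3.1 defines the tilted loss, and Section 3.2 gives its robustness guarantee. Section 3.3 shows that linear tilts are optimal, and Section 3.4 analyzes federated training.

### 3.1 Tilted Local Losses

Let $\xi_m\in\mathbb R^{D_m}$ be an integrable random vector with mean zero, drawn before the attack. We define

$$l_m^{\rm tilt}=\max_{\|\delta\|\le\epsilon_{m-1}}\Big[l_m(z_{m-1}+\delta,y)+\langle\xi_m,f_m(z_{m-1}+\delta)\rangle\Big].\tag{2}$$

As in FADE, the module is evaluated only on the perturbed input. The last module is not tilted. Since $\mathbb E\langle\xi_m,z_m\rangle=0$, the *tilted gap* is

$$C_m:=\mathbb E\,l_m^{\rm tilt}-l_m(z_{m-1},y)=\mathbb E\max_{\|\delta\|\le\epsilon_{m-1}}\Big[\Delta_m(r_m(\delta))+\langle\xi_m,r_m(\delta)\rangle\Big].\tag{3}$$

The expectation subtracts the clean feature without computing it. In particular, the tilt adds no expected cost to a module that is constant on the attack ball. Algorithm 1 is the procedure of [1] with this loss.

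> **Algorithm 1: Tilted FADE**
>
> For each round $t=0,\dots,T-1$:
> 1. Sample clients. Each selects one module of its own partition.
> 2. Each client computes the inputs of that module from the current global model.
> 3. Each client takes $\tau$ SGD steps of size $\eta_t$. A step draws a fresh sample and a fresh tilt, attacks Eq. 2, and backpropagates at the perturbation found. Weight decay is optional.
> 4. The server averages each layer over the clients that trained it, with weights proportional to $p_k$. Other layers are unchanged.

### 3.2 Joint Robustness

Let $a_+=\max(a,0)$, and let $\Psi(a,b)=\mathbb E(a+bZ)_+$ for a standard normal $Z$. The following is our main result, proved in Appendix A.1.

**Theorem 1.** *Suppose that $C_m\le c_m$, and define*

$$\mathcal T_m=\big\{r:\ \mathbb E\big(\Delta_m(r)+\langle\xi_m,r\rangle\big)_+\le c_m\big\}.$$

*(a) If the next module satisfies*

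$$l_{m+1}(z_m+r,y)-l_{m+1}(z_m,y)\le c_{m+1}\quad\text{for all }r\in\mathcal T_m,\tag{4}$$

*then the two modules are jointly robust:*

$$l_{m+1}(f_m(z_{m-1}+\delta),y)-l_{m+1}(z_m,y)\le c_{m+1}\quad\text{for all }\|\delta\|\le\epsilon_{m-1}.\tag{5}$$

*(b) Let $\tilde l_m(\cdot,y)$ be convex and $\epsilon_{m-1}>0$. If Eq. 4 fails, then some Lipschitz module with clean output $z_m$ satisfies $C_m\le c_m$ and violates Eq. 5.*

*(c) Let $\tilde l_m(\cdot,y)$ be differentiable and $\mu_m$-strongly convex, where $\mu_m=0$ is allowed. Let $g_m=\|\nabla\tilde l_m(z_m,y)\|$ and $\xi_m\sim\mathcal N(0,s^2I)$. Then $\mathcal T_m$ lies in the ball about $0$ of radius*

$$\rho_m=\sup\Big\{\rho\ge0:\ \Psi\big(\tfrac{\mu_m}{2}\rho^2-g_m\rho,\ s\rho\big)\le c_m\Big\}.\tag{6}$$

*This radius is valid, and for $\epsilon_{m-1}>0$ no smaller function of $(\mu_m,g_m,c_m,s)$ is always valid. For $s=0$ and $\mu_m>0$, it equals the right side of Eq. 1. For $s>0$, it is strictly smaller whenever that right side is positive, and*

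$$\rho_m\le\frac{c_m}{\Psi(-g_m,s)}<\infty\qquad\text{for every }\mu_m\ge0.\tag{7}$$

**Remark 1.** Parts (a) and (c) with $s=0$ give Theorem 1 of [1]. With $s>0$, Eq. 7 covers linear cross-entropy heads and has no floor.

By Jensen's inequality, the tilted gap is at least the untilted one. A comparison at equal $c_m$ is therefore incomplete. The next theorem, proved in Appendix A.2, accounts for this cost by comparing the radius with the true displacement.

**Theorem 2.** *Let $\tilde l_m(\cdot,y)$ be $\Lambda$-Lipschitz, not necessarily convex. Let $\xi_m\sim\mathcal N(0,s^2I)$ with $s>0$ and $s\ge4\Lambda$.*

*(a) If the vectors $r_m(\delta)$, $\|\delta\|\le\epsilon_{m-1}$, span a space of dimension $d\le D_m$, then*

$$\omega_m\ \le\ 4C_m/s\ \le\ 5\sqrt d\,\omega_m .$$

*(b) Let $f_m(v)=v+h(v)$, and tilt only the branch, using $\langle\xi_m,h(z_{m-1}+\delta)\rangle$ in Eq. 2. Let $C_m'$ be the resulting gap. Let $\omega'$ be the displacement of $h$, and let $d$ be the dimension spanned by its increments on the attack ball. Then*

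$$\omega_m\ \le\ \epsilon_{m-1}+\frac{4C_m'+2\Lambda\epsilon_{m-1}}{s}\ \le\ \Big(1+\frac{6\Lambda}{s}\Big)\epsilon_{m-1}+5\sqrt d\,\omega'.$$

**Remark 2.** A linear cross-entropy head with matrix $W$ has $\Lambda\le\sqrt2\|W\|$. The factor in (a) can compound across modules. In (b), the dimension factor multiplies only the displacement of the residual branch.

### 3.3 Optimality of Linear Tilts

We now ask whether a nonlinear random loss could avoid the factor $\sqrt D$. Let $X=(\mathbb R^D,\|\cdot\|_X)$ be any normed space, with dual norm $\|\cdot\|_*$. In this subsection, a module is a Lipschitz map $f$ from the unit ball of $X$ to $X$, with clean input $0$. For a function $H:X\to\mathbb R$, set

$$\omega(f)=\max_\delta\|f(\delta)-f(0)\|_X,\qquad c_H(f)=\max_\delta H(f(\delta))-H(f(0)).$$

A *blind head* is a random continuous function $H$ whose law does not depend on $f$, and hence not on the clean feature $f(0)$. For a fixed label and fixed auxiliary parameters, the losses of [1], [2] and Eq. 2 are all blind.

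The answer involves the 1-summing constant

$$\pi_1(X)=\sup\frac{\sum_i\|r_i\|_X}{\max_{\|u\|_*\le1}\sum_i|\langle u,r_i\rangle|},$$

where the supremum is over finite families of nonzero vectors. We prove the following in Appendix A.3.

**Theorem 3.** *(a) The least $\kappa$ for which some blind head satisfies*

$$\omega(f)\le\mathbb E\,c_H(f)\le\kappa\,\omega(f)\quad\text{for all modules }f\tag{8}$$

*is exactly $2\pi_1(X)$. A random linear function attains it. No deterministic head satisfies Eq. 8 with a finite $\kappa$.*

*(b) Let $X$ be Euclidean and $N\ge3$. Consider any randomized rule that draws continuous heads $H_1,\dots,H_N$ from a joint law not depending on $f$. The rule observes the heads, $f(0)$ and the values $c_{H_i}(f)$, and outputs a radius $\hat\rho$. Require, for every module,*

$$\Pr[\hat\rho\ge\omega(f)]\ge\tfrac34,\qquad\Pr[\hat\rho\le\kappa\,\omega(f)]\ge\tfrac34.$$

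*The best achievable $\kappa$ is $\Theta\big(1+\sqrt{D/\ln N}\big)$, with absolute constants. Large enough Gaussian tilts of any Lipschitz auxiliary loss achieve this order.*

**Remark 3.** In Euclidean space, $2\pi_1=\sqrt{2\pi}\,\mathbb E\|\gamma\|\sim\sqrt{2\pi D}$, where $\gamma$ is a standard Gaussian vector [12]. The Gaussian tilt $H=\sqrt{2\pi}\langle\gamma,\cdot\rangle$ attains this value. For $\ell_\infty$, the value is $2D$, attained by tilting one random coordinate with a random sign. Blindness is essential: the head $\|\cdot-f(0)\|_X$, which is the direct penalty of Section 2, has $\kappa=1$.

### 3.4 Robustness along Federated Training

Theorem 1 assumes that the gap $C_m$ is small. We now show that Algorithm 1 itself controls the displacements, even when clients use different partitions.

Call layer $j$ a *cut* if a non-final module of some client ends there. Let $W_j$ be the vector of its parameters. Choose any $\epsilon_j,s_j>0$ for each cut. Modules ending at $j$ use the tilt $\mathcal N(0,s_j^2I)$, and modules starting right after $j$ are attacked with radius $\epsilon_j$.

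**Assumption 1 (Homogeneity).** *Each local loss is the cross-entropy of logits $a$. In every module that contains a cut $j$, the backpropagation Jacobians of the module output $z$ and of $a$ satisfy $(\partial z/\partial W_j)W_j=z$ and $(\partial a/\partial W_j)W_j=a$.*

This holds when the backbone and heads are plain bias-free stacks of linear, convolutional, ReLU and pooling layers. With a common partition, it suffices that the heads have this form and that each non-final module ends with an affine layer followed by ReLU or pooling.

**Assumption 2 (Second moment).** *Every stochastic gradient in $W_j$ has conditional second moment at most $G$.*

**Assumption 3 (Attack quality).** *At every local step, the conditional expectation of the objective value found by the attack is within $\zeta$ of that of the maximum in Eq. 2.*

**Assumption 4 (Sampling).** *The selection of clients and modules has the same law in every round and is independent of the past. Every client trains every cut layer with positive probability.*

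Let $q_{j,k}$ be the expected aggregation weight of client $k$ in layer $j$. Put $q_j=\sum_kq_{j,k}$ and $\chi_j=\max_kp_kq_j/q_{j,k}$. For exchangeable clients with equal weights, $\chi_j=1$.

Let $\mathrm{Err}^{(t)}$ be the $p_k$-weighted fraction of samples on which an input attack of radius $\epsilon_0$ can fool the global model of round $t$. Let $\mathrm{Err}^{(t)}_{\rm last}$ be the corresponding fraction for local attacks on each client's last module. The following theorem is proved in Appendix B.

**Theorem 4.** *Under Assumptions 1–4, with all sums in $t$ taken over $0\le t<T$,*

$$\frac{\sum_t\eta_t\,\mathbb E\big[\mathrm{Err}^{(t)}-\mathrm{Err}^{(t)}_{\rm last}\big]}{\sum_t\eta_t}\le\sum_{\text{cuts }j}\frac{\sqrt{2\pi}\,\chi_j}{s_j\epsilon_j}\left[\tau(\ln K+\zeta)+\frac{\|W_j^{(0)}\|^2/q_j+\tau G\sum_t\eta_t^2}{2\sum_t\eta_t}\right].$$

**Remark 4.** The theorem needs no smoothness, no bound on client dissimilarity, and no convergence of earlier modules. With Robbins–Monro step sizes, the last fraction vanishes as $T\to\infty$. For a given $\zeta$, the remaining term can be made arbitrarily small by increasing the $s_j$. The theorem does not bound $\mathrm{Err}_{\rm last}$, just as [1] does not bound $c_M$. Large tilts may increase both that error and $G$.

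## 4 Case Study: What Each Guarantee Can Certify

In place of experiments, we give a provable separation. Consider $n$ samples $x_i=i\in\mathbb R$ with labels $y_i=i\bmod K$. When $n\ge2$, they can all be classified robustly exactly when $\epsilon_0<1/2$.

Say that sample $i$ is *certified through Eq. 1* if there is a radius $\epsilon_1$ satisfying Eq. 1, for some $c_1\ge0$, such that the later modules predict $y_i$ on the whole ball of radius $\epsilon_1$ about $f_1(x_i)$. This holds for every sample whose robust classification follows by iterating Theorem 1 of [1] or Lemma 1 of [2]. Appendix C proves the following.

**Theorem 5.** *Let $0<\epsilon_0<1/2$.*

*(a) Suppose that $f_1$ is affine on each of $Q$ intervals partitioning $\mathbb R$. Suppose that its auxiliary loss is differentiable, strongly convex, and a function of the feature and label only. Then at most $n/K+KQ$ samples are certified through Eq. 1, whatever the feature dimension and the later modules.*

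*(b) There is a network of $n$ residual modules with four ReLUs each, followed by an affine classifier, with the following property. For any Lipschitz auxiliary losses and all sufficiently large $s$, the radii of Theorem 2(b) certify all $n$ samples.*

The first module in (b) has $Q=5$. With first modules of this size, Eq. 1 certifies a fraction at most $1/K+o(1)$ as $n\to\infty$, while the tilted guarantee certifies everything. The reason is that Eq. 1 forces the first module to place the certified classes in disjoint convex sets, and no later module can relax this requirement.

## 5 Related Works

**Adversarial Decoupled Learning.** The framework, the aggregation rule and the idea of bounding feature displacement by a local loss are due to [1]. FedProphet [2] is the closest later work we know of. We use its Proposition 1 unchanged and strengthen its Lemma 1, which is Eq. 1. We do not address the gradient inconsistency and stationarity results of [1].

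**Lipschitz Networks.** Displacement can also be controlled by making every layer nonexpansive. Such networks were recently shown to approximate all Euclidean 1-Lipschitz maps on compact sets [19, 20]. That approach constrains the weights, whereas Theorems 1 and 2 apply to unconstrained modules.

**Random Linear Probes.** Random vectors are a classical tool for estimating matrix norms [7]. Random linear functions of network outputs have been used to regularize Jacobians [8] and to initialize attacks [9]. Expected maxima under linear noise are studied in [10]. We are not aware of their use to compose robustness across modules.

**Proof Techniques.** The upper bound in Theorem 3(a) rests on Pietsch's domination theorem [11]. Its lower bound is related to the linearization of Lipschitz summing norms by Farmer and Johnson [13]. Brieden et al. [14] proved a barrier of order $\sqrt{D/\log D}$ for approximating radii of convex bodies with polynomially many queries to standard convex oracles. Theorem 3(b) treats nonadaptive but arbitrary nonlinear objectives, using Gaussian isoperimetry [15] and the Maurey–Pisier rotation argument [16]. Theorem 4 combines the usual gradient descent potential [17] with Euler's identity for homogeneous networks, as used in [18].

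## 6 Conclusions

A mean-zero linear tilt can replace strong convexity in the joint robustness guarantee of adversarial decoupled learning. The resulting radius covers linear cross-entropy heads and vanishes with the feature displacement. Its worst-case dependence on dimension is optimal among blind heads. As in [1, 2], the guarantees refer to the true local maxima, which practical attacks only approximate. The effect of tilting on accuracy in real systems remains to be measured.

## A Proofs of the Robustness Results

We drop the index $m$ where it is clear.

### A.1 Proof of Theorem 1

**(a)** Fix an admissible $\delta$ and put $r=r_m(\delta)$. For every value of $\xi$, the maximum in Eq. 3 is at least its value at $\delta$. It is also at least its value at $0$, which is zero. Hence

$$C_m\ \ge\ \mathbb E\big(\Delta(r)+\langle\xi,r\rangle\big)_+.\tag{9}$$

Thus $r\in\mathcal T_m$, and Eq. 4 gives Eq. 5.

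**(b)** For $r\in\mathcal T_m$, define

$$f(v)=z_m+\min\big\{\|v-z_{m-1}\|/\epsilon_{m-1},\,1\big\}\,r.\tag{10}$$

Its increments on the attack ball are exactly the vectors $\lambda r$ with $\lambda\in[0,1]$. The function $\lambda\mapsto\Delta(\lambda r)+\lambda\langle\xi,r\rangle$ is convex, so it is maximized at an endpoint. The gap of this module is therefore $\mathbb E(\Delta(r)+\langle\xi,r\rangle)_+\le c_m$. If $r$ violates Eq. 4, the module violates Eq. 5.

**(c)** For the Gaussian tilt, $r\in\mathcal T_m$ means $\Psi(\Delta(r),s\|r\|)\le c$. Convexity gives $\Delta(r)\ge\frac\mu2\|r\|^2-g\|r\|$, and $\Psi$ is nondecreasing in its first argument. Hence $\|r\|\le\rho_m$. By Eq. 9, $\rho_m$ is valid.

For sharpness, fix a unit vector $e$ and take the auxiliary loss with $\Delta(r)=\frac\mu2\|r\|^2-g\langle e,r\rangle$. Every $\rho$ admitted in Eq. 6 has $\rho e\in\mathcal T_m$. Eq. 10 then gives a module with gap at most $c$ and displacement $\rho$.

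If $s=0$ and $\mu>0$, the condition in Eq. 6 reads $\frac\mu2\rho^2-g\rho\le c$. Its largest solution $\rho^*$ is the right side of Eq. 1.

If $s>0$, the left side of the condition equals $\rho\,\Psi(\mu\rho/2-g,s)$. This is continuous and strictly increasing in $\rho$, and it is at least $\rho\,\Psi(-g,s)$. Since $\Psi(-g,s)>0$, Eq. 7 follows. At $\rho=\rho^*>0$, the left side is $\Psi(c,s\rho^*)>c$, so $\rho_m<\rho^*$. ∎

### A.2 Proof of Theorem 2

For $b\ge0$, the inequality $(a+bZ)_+\ge(a+bZ)\mathbf 1\{Z>0\}$ gives

$$\Psi(a,b)\ge\frac a2+\frac b{\sqrt{2\pi}}.$$

Since $s\ge4\Lambda$, we have $s/\sqrt{2\pi}-\Lambda/2\ge s/4$. Also, $\mathbb E\|P\xi\|\le s\sqrt d$ for the orthogonal projection $P$ onto a $d$-dimensional subspace.

**(a)** Apply Eq. 9 to an increment of norm $\omega$. This gives $C_m\ge\Psi(-\Lambda\omega,s\omega)\ge s\omega/4$.

Conversely, let $P$ project onto the span of the increments. Then

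$$C_m\le\Lambda\omega+\omega\,\mathbb E\|P\xi\|\le s\omega\big(\tfrac14+\sqrt d\big).$$

Finally, $1+4\sqrt d\le5\sqrt d$ if $d\ge1$, and $\omega=0$ if $d=0$.

**(b)** Write $\epsilon=\epsilon_{m-1}$. Every increment of $f_m$ has norm at most $\epsilon+\omega'$, so $|\Delta|\le\Lambda(\epsilon+\omega')$ on these increments. As in Eq. 9, compare $0$ with a perturbation attaining $\omega'$:

$$C_m'\ge\Psi\big(-\Lambda(\epsilon+\omega'),\,s\omega'\big)\ge\frac{s\omega'}4-\frac{\Lambda\epsilon}2.$$

Hence $\omega_m\le\epsilon+\omega'\le\epsilon+(4C_m'+2\Lambda\epsilon)/s$.

The second inequality follows by substituting $C_m'\le\Lambda(\epsilon+\omega')+s\sqrt d\,\omega'$ and using $(1+4\sqrt d)\omega'\le5\sqrt d\,\omega'$. ∎

### A.3 Proof of Theorem 3

We use two kinds of modules. The *ball module* $\delta\mapsto z+\rho\delta$ has displacement $\rho$. The *segment module* $\delta\mapsto z+\|\delta\|_Xr$ has displacement $\|r\|_X$.

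**Part (a), upper bound.** Pietsch's theorem [11] provides a random vector $u$ in the dual unit ball such that

$$\|r\|_X\le\pi_1(X)\,\mathbb E|\langle u,r\rangle|\quad\text{for all }r.$$

Multiplying by an independent random sign makes $u$ symmetric. Let $H=2\pi_1(X)\langle u,\cdot\rangle$. Then $c_H(f)\le2\pi_1(X)\omega(f)$ always. For an increment $r$ of norm $\omega(f)$,

$$\mathbb E\,c_H(f)\ge2\pi_1(X)\,\mathbb E\langle u,r\rangle_+=\pi_1(X)\,\mathbb E|\langle u,r\rangle|\ge\omega(f).$$

**Part (a), lower bound.** Let $H$ satisfy Eq. 8. Let $H_\nu$ be its convolution with a smooth probability density supported in a ball of radius $1/\nu$. Then $H_\nu\to H$ locally uniformly as $\nu\to\infty$.

A maximum of averages is at most the average of the maxima. Eq. 8 for ball modules therefore gives

$$\mathbb E\Big[\max_{\|\delta\|_X\le\rho}H_\nu(v+\delta)-H_\nu(v)\Big]\le\kappa\rho.$$

Divide by $\rho$, let $\rho\to0$, and apply Fatou's lemma. We obtain

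$$\mathbb E\|\nabla H_\nu(v)\|_*\le\kappa\quad\text{for all }v\text{ and }\nu.\tag{11}$$

Next, consider the segment modules from $z$ to $z+r$ and from $z+r$ to $z$. For a smooth head, the sum of their two values of $c$ is at most the total variation of the head along the segment. Local uniform convergence and the lower bound in Eq. 8 give

$$2\|r\|_X\le\mathbb E\liminf_{\nu\to\infty}\int_0^1|\langle\nabla H_\nu(z+\lambda r),r\rangle|\,d\lambda.$$

Fix a finite family $(r_i)$ and put $B=\max_{\|u\|_*\le1}\sum_i|\langle u,r_i\rangle|$. Let $U=[-L,L]^D$, and let $U'$ be the concentric cube of half-side $L+\max_i\|r_i\|_\infty$. Sum the last inequality over $i$ and integrate over $z\in U$. Fatou's lemma, Tonelli's theorem and Eq. 11 yield

$$2|U|\sum_i\|r_i\|_X\le\liminf_{\nu\to\infty}\mathbb E\int_{U'}\sum_i|\langle\nabla H_\nu(v),r_i\rangle|\,dv\le\kappa B|U'|.$$

As $L\to\infty$, $|U'|/|U|\to1$. Taking the supremum over families gives $\kappa\ge2\pi_1(X)$.

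**Deterministic heads.** The upper bound in Eq. 8 for ball modules makes a deterministic $H$ Lipschitz. It is then differentiable at some point $z$. Choose $r\ne0$ with $\langle\nabla H(z),r\rangle\le0$. As $\lambda\downarrow0$, the segment module from $z$ to $z+\lambda r$ has $c_H=o(\lambda)$, while its displacement is $\lambda\|r\|_X$. This contradicts the lower bound in Eq. 8.

**Part (b), upper bound.** Let $\Phi$ be the standard normal distribution function, and put $t_N=\Phi^{-1}(4^{-1/N})$. For $N\ge3$ we have $t_N>0$, and $t_N/\sqrt{2\ln N}\to1$. Hence $t_N=\Theta(\sqrt{\ln N})$ for $N\ge3$.

Tilt a $\Lambda$-Lipschitz loss by independent $\xi_i\sim\mathcal N(0,s^2I)$, with $s>0$ and $s\ge2\Lambda/t_N$. Output

$$\hat\rho=\frac{2\max_ic_{H_i}(f)}{st_N}.$$

The case $\omega=0$ is trivial, so let $r$ be an increment of norm $\omega>0$. With probability $1-\Phi(t_N)^N=3/4$, some $i$ has $\langle\xi_i,r\rangle\ge st_N\omega$. Then $c_{H_i}\ge(st_N-\Lambda)\omega$, so $\hat\rho\ge\omega$.

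By Gaussian concentration and a union bound, all $\|\xi_i\|$ are at most $s(\sqrt D+\sqrt{2\ln(4N)})$ with probability at least $3/4$. Since $c_{H_i}\le(\Lambda+\|\xi_i\|)\omega$, on this event

$$\frac{\hat\rho}{\omega}\le1+\frac{2\big(\sqrt D+\sqrt{2\ln(4N)}\big)}{t_N}=O\Big(1+\sqrt{D/\ln N}\Big).$$

**Part (b), lower bound.** We construct a long curve that the heads are unlikely to detect. Write $H^\rho(v)=\max_{\|w-v\|\le\rho}H(w)$.

**Lemma 1.** *Let $H$ be continuous, let $z,z'$ be independent $\mathcal N(0,\sigma^2I)$ vectors, and let $\Gamma(\theta)=z\cos\theta+z'\sin\theta$ for $0\le\theta\le\pi/2$. Then*

$$\Pr\Big[\max_\theta H(\Gamma(\theta))>H^1(z)\Big]\le4e^{-1/(32\sigma^2)}.$$

*Proof.* Put $\alpha=\Phi(-1/(4\sigma))\le e^{-1/(32\sigma^2)}$. Choose a quantile $a$ such that

$$\Pr[H^{1/2}(z)>a]\le\alpha\le\Pr[H^{1/2}(z)\ge a].$$

Gaussian isoperimetry [15] states that the $\rho$-neighborhood of a set of $\mathcal N(0,\sigma^2I)$-measure at least $\alpha$ has measure at least $\Phi(\Phi^{-1}(\alpha)+\rho/\sigma)$. The $1/2$-neighborhood of $\{H^{1/2}\ge a\}$ lies in $\{H^1\ge a\}$, so the latter set has measure at least $1-\alpha$. Thus, with probability at least $1-2\alpha$,

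$$H^{1/2}(z)\le a\le H^1(z).\tag{12}$$

Let $A=\{H>a\}$. If Eq. 12 and the event of the lemma both hold, then $\Gamma$ meets $A$ and $\operatorname{dist}(z,A)\ge1/2$. This is impossible if $A$ is empty, in which case we are done.

Otherwise, put $\varphi=\operatorname{dist}(\cdot,A)$, which is 1-Lipschitz. The two events force the total variation $V$ of $\varphi\circ\Gamma$ to be at least $1/2$. Each $\Gamma(\theta)$ has a density, so the theorems of Rademacher and Fubini give, almost surely,

$$V=\int_0^{\pi/2}|\langle\nabla\varphi(\Gamma(\theta)),\Gamma'(\theta)\rangle|\,d\theta.$$

For each $\theta$, the vector $\Gamma'(\theta)$ is $\mathcal N(0,\sigma^2I)$ and independent of $\Gamma(\theta)$. Jensen's inequality in $\theta$ then yields, for $\lambda>0$,

$$\mathbb Ee^{\lambda V}\le\mathbb Ee^{\lambda\pi\sigma|Z|/2}\le2e^{\lambda^2\pi^2\sigma^2/8}.$$

Chernoff's bound gives $\Pr[V\ge1/2]\le2e^{-1/(2\pi^2\sigma^2)}$. Adding $2\alpha$ and using $2\pi^2<32$ proves the lemma. ∎

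Take $\sigma^2=1/(32\ln(32N))$, and draw $z,z'$ independently of the heads. Let $E$ be the event that $\max_\theta H_i(\Gamma(\theta))>H_i^1(z)$ for some $i$. By Lemma 1 and a union bound, $\Pr[E]\le1/8$.

The variable $\|z-z'\|^2/(2\sigma^2)$ is chi-squared with $D$ degrees of freedom. By the Paley–Zygmund inequality, it is at least $D/8$ with probability at least $(7/8)^2/3>1/4$. We can therefore fix $z,z'$ such that

$$\|z-z'\|\ge\sigma\sqrt D/2\qquad\text{and}\qquad\Pr[E\mid z,z']<1/2.$$

Compare the ball module $f(\delta)=z+\delta$ with the Lipschitz module

$$\bar f(\delta)=\begin{cases}z+3\delta,&\|\delta\|\le1/3,\\ z+(2-3\|\delta\|)\,\delta/\|\delta\|,&1/3\le\|\delta\|\le2/3,\\ \Gamma\big(\tfrac\pi2(3\|\delta\|-2)\big),&2/3\le\|\delta\|\le1.\end{cases}$$

Both have clean feature $z$. The image of $\bar f$ is the image of $f$ together with the curve $\Gamma$. Hence $\omega(f)=1$ and $\omega(\bar f)\ge\max\{1,\sigma\sqrt D/2\}$.

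Run the rule on both modules with the same randomness. Outside $E$, it receives identical observations and returns the same radius. Its outputs satisfy $\hat\rho(f)\le\kappa$ and $\hat\rho(\bar f)\ge\omega(\bar f)$ simultaneously with probability at least $1/2$. This event meets the complement of $E$, so

$$\kappa\ge\max\left\{1,\ \sqrt{\frac{D}{128\ln(32N)}}\right\}.\qquad∎$$

## B Proof of Theorem 4

Let $J_{j,k}^{(t)}$ be the mean of Eq. 2, over $\mathbb D_k$ and the tilt, for the module of client $k$ that contains layer $j$. It is evaluated at the global model of round $t$. The mean of Eq. 2 is nonnegative at any parameters, as one sees by taking $\delta=0$.

**Step 1: The tilted losses bound the error gap.** Consider a module ending at cut $j$, and a sample with displacement $\omega$ attained by an increment $r$. Cross-entropy is nonnegative and the tilt has mean zero, so

$$\mathbb E_\xi\,l^{\rm tilt}\ge\mathbb E\langle\xi,r\rangle_+=\frac{s_j\omega}{\sqrt{2\pi}}.$$

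By Markov's inequality, the radius $\epsilon_j$ is invalid on at most a fraction $\sqrt{2\pi}J_{j,k}^{(t)}/(s_j\epsilon_j)$ of $\mathbb D_k$. If all radii of a client are valid at a sample, every successful input attack yields a successful local attack on the last module. A union bound gives

$$\mathrm{Err}^{(t)}-\mathrm{Err}^{(t)}_{\rm last}\le\sum_j\frac{\sqrt{2\pi}}{s_j\epsilon_j}\sum_kp_kJ_{j,k}^{(t)}.\tag{13}$$

Here we have added nonnegative terms for the clients that do not cut at $j$.

**Step 2: One local step.** Let $\hat g$ be the stochastic gradient in $W_j$. Let $a$ and $z$ be the logits and module output at the perturbation found. Assumption 1 and convexity of the cross-entropy $\mathrm{CE}$ in the logits give

$$\langle\hat g,W_j\rangle\ge\langle\nabla\mathrm{CE}(a),a\rangle+\langle\xi,z\rangle\ge\mathrm{CE}(a)+\langle\xi,z\rangle-\ln K.$$

We used $\mathrm{CE}(0)=\ln K$, and the fact that weight decay contributes a nonnegative term. For a last module, $\xi=0$.

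Put $b=\ln K+\zeta$. By Assumption 3, the conditional expectation of the right side is at least $J_{j,k}^{(t)}-b$ at the first local step. It is at least $-b$ at every later step.

Now expand $\|W_j-\eta_t\hat g\|^2$ and sum over the $\tau$ steps. Conditionally on the past and on the selection, each client $k$ that trains layer $j$ returns parameters satisfying

$$\mathbb E\|W_{j,k}^{(t+1)}\|^2-\|W_j^{(t)}\|^2\le-2\eta_t\big(J_{j,k}^{(t)}-\tau b\big)+\tau G\eta_t^2.$$

**Step 3: Aggregation.** The squared norm is convex, and the aggregation weights are independent of the past. Therefore

$$\mathbb E\|W_j^{(t+1)}\|^2-\mathbb E\|W_j^{(t)}\|^2\le-2\eta_t\sum_kq_{j,k}\,\mathbb EJ_{j,k}^{(t)}+q_j\big(2\tau b\,\eta_t+\tau G\eta_t^2\big).$$

Sum over $t$, discard the final squared norm, and use $p_k\le\chi_jq_{j,k}/q_j$. This gives

$$\sum_t\eta_t\sum_kp_k\,\mathbb EJ_{j,k}^{(t)}\le\chi_j\left[\tau b\sum_t\eta_t+\frac{\|W_j^{(0)}\|^2}{2q_j}+\frac{\tau G}2\sum_t\eta_t^2\right].$$

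Combining this with Eq. 13 and dividing by $\sum_t\eta_t$ proves the theorem. ∎

## C Proof of Theorem 5

**(a)** For each label $y$ that has certified samples, choose one, $i_y$, with the largest clean auxiliary loss. Define

$$S_y=\big\{z:\ \tilde l_1(z,y)\le\tilde l_1(f_1(x_{i_y}),y)\big\}.$$

This set is convex and contains the features of all certified samples with label $y$. By Theorem 1(c) with $s=0$, it lies in the certified ball of sample $i_y$. The later modules therefore predict $y$ throughout $S_y$, so the sets $S_y$ are pairwise disjoint.

On each affine piece of $f_1$, the preimages of the $S_y$ are disjoint intervals. There are at most $KQ$ such intervals in total. An interval containing $L$ consecutive samples contains at most $L/K+1$ samples of any given label. Summing over the intervals bounds the number of certified samples by $n/K+KQ$.

**(b)** Fix $\epsilon'\in(\epsilon_0,1/2)$. Let $\phi$ be the trapezoid that equals $1$ on $[-\epsilon',\epsilon']$ and $0$ outside $(-1/2,1/2)$. It is a linear combination of four ReLUs. For $m=1,\dots,n$, set

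$$f_m(v)=v+h_m(v),\qquad h_m(v)=-(y_m+m)\,\phi(v-m).$$

Module $m$ moves sample $m$ to $-y_m\le0$ and fixes every other integer. All clean features are therefore integers, and sample $i$ ends at $-y_i$.

Each $h_m$ is constant within distance $\epsilon'$ of every integer, so $\omega'=0$ whenever $\epsilon_{m-1}\le\epsilon'$. Let $\Lambda$ bound the Lipschitz constants of the auxiliary losses. Take any positive $s\ge4\Lambda$ with $(1+6\Lambda/s)^n\epsilon_0\le\epsilon'$. By induction, the radii of Theorem 2(b) are valid and satisfy

$$\epsilon_m\le(1+6\Lambda/s)^m\epsilon_0\le\epsilon'.$$

Let the last module output the affine logits $a_y(v)=-\beta(2yv+y^2)$ for $y=0,\dots,K-1$. Within distance $\epsilon'$ of $-y$, logit $y$ exceeds every other logit by at least $\beta(1-2\epsilon')$. For large $\beta$, the cross-entropy is thus below $\ln2$ on the last attack ball of every sample. Since all radii are valid, every sample is classified correctly under every input attack of radius $\epsilon_0$. ∎
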